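# Rao-Blackwellization of Metropolis Samples in Near-Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Casella and Robert integrated the uniform variables out of the Metropolis estimator at a cost of order $n^2$ for $n$ iterations. This paper lowers that cost for every sampler with a proposal density and the usual acceptance rule, with no condition on mixing or on the acceptance rate. From any starting distribution, $O(n\log(n/\varepsilon))$ operations give an estimator that has the expectation of the Metropolis average, dominates it under every convex loss, and has weights within $4\varepsilon$ of the Casella–Robert weights in mean $\ell^1$ distance. From a stationary start, the exact weights take $O(n^{3/2})$ operations on average. When the proposal density is accessible only through evaluations, both orders are optimal in the worst case over samplers, the first when $\varepsilon$ is any fixed negative power of $n$. From a stationary start we also obtain an estimator that dominates the Casella–Robert estimator itself, at expected cost $O(n^{3/2})$.

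**Keywords:** Metropolis algorithm, Rao-Blackwell Theorem, convex losses, records, time reversal, Importance Sampling, computing time.

## 1. Introduction.

Conditioning an estimator never increases its risk under a convex loss. Casella and Robert (1994) applied this principle to the Accept-Reject and Metropolis algorithms by conditioning on all proposed values, accepted or not. Their most general result, Proposition 4.1, writes the Rao-Blackwellized Metropolis estimator as a weighted average of the proposals, with weights that take of order $n^2$ operations.

This cost has shaped later work. Douc and Robert (2011) give it as a reason why the estimator is not used, and construct a different estimator from additional simulations. For independent proposals, Atchadé and Perron (2005) also average over orderings of the sample, and Jacob, Robert and Smith (2011) apply the quadratic recursion within short blocks. The survey of Robert and Roberts (2021) still gives the order $n^2$ for the general algorithm, and we know of no better bound. The Accept-Reject weights, by contrast, are marginals of independent Bernoulli variables given their sum. They can be found in $O(n\log^2 n)$ operations (Tarlow *et al.*, 2012), so we treat only the Metropolis algorithm.

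We show that a list of about $\log_2(n^2/\varepsilon)$ past proposals suffices to recover the weights with mean error $O(\varepsilon)$, whatever the target, the proposal density and the starting point. The resulting estimator is itself a conditional expectation of the Metropolis average, so the truncation adds no bias. For a stationary sampler, the exact weights need only $O(\sqrt n)$ past proposals per iteration on average.

Several ingredients are borrowed. The recursions are the forward and backward recursions for hidden Markov models (Cappé, Moulines and Rydén, 2005). Douc and Robert (2011) use the fact that a product of rejection probabilities vanishes once an acceptance probability equals one. Pruning a list of candidates is common in changepoint analysis (Adams and MacKay, 2007; Fearnhead and Liu, 2007; Romano *et al.*, 2023). What is new is that two symmetries of the Metropolis algorithm, exchangeability of the rejected values and time reversal, bound the length of the list uniformly over samplers, and that these bounds have the right order.

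Section 2 sets up the recursions. Section 3 computes the exact weights, first in the independent case and then in general. Section 4 contains the main result, the near-linear estimator, and Section 5 proves the lower bounds. Section 6 uses time reversal to reduce the risk further and makes a comparison with Importance Sampling. Section 7 discusses what remains open.

## 2. The Metropolis Algorithm and its Live Proposals.

Let $f$ be a probability density and $g(y|z)$ a transition density, both finite and taken with respect to the same $\sigma$-finite measure. Write $x\succ y$, and say that $x$ *beats* $y$, when
$$f(x)g(y|x)>f(y)g(x|y).$$
Two points cannot beat each other, but the relation need not be transitive. The acceptance probability is
$$\rho(x,y)=\frac{f(y)g(x|y)}{f(x)g(y|x)}\quad\text{if }x\succ y,\qquad \rho(x,y)=1\quad\text{otherwise.}$$

The algorithm starts from $Z_0=Y_0$. At step $t$ it draws $Y_t\sim g(\cdot|Z_{t-1})$ and an independent uniform variable $U_t$. If $U_t\le\rho(Z_{t-1},Y_t)$, it sets $I_t=1$ and $Z_t=Y_t$. Otherwise it sets $I_t=0$ and $Z_t=Z_{t-1}$. The sampler is *stationary* if $Z_0\sim f$.

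Let $J_t$ be the index of the last value accepted by time $t$, with $J_0=0$, so that $Z_t=Y_{J_t}$. We call $J=(J_0,\dots,J_n)$ the *path*, and put $Y=(Y_0,\dots,Y_n)$ and $N_i=\#\{0\le t\le n:J_t=i\}$. The Metropolis estimator of $\mathbb E^f[h]$ and its Rao-Blackwellized version are
$$\hat\tau_1=\frac1{n+1}\sum_{i=0}^nN_ih(Y_i),\qquad \hat\tau_2=\sum_{i=0}^np_ih(Y_i),\qquad p_i=\frac{\mathbb E[N_i|Y]}{n+1}.$$
Thus $\hat\tau_2$ is the estimator of Casella and Robert. We charge one unit for an arithmetic operation, a comparison, or an evaluation of $g$ or $h$. None of our procedures evaluates $f$ at a new point.

For $j<t$, define
$$A_{jt}=g(Y_t|Y_j)\rho(Y_j,Y_t),\qquad R_{jt}=g(Y_t|Y_j)\{1-\rho(Y_j,Y_t)\}.$$
Given $Y_0$, the joint density of the proposals and the path is
$$\prod_{1\le t\le n:\ J_t=t}A_{J_{t-1},t}\ \prod_{1\le t\le n:\ J_t\ne t}R_{J_{t-1},t}.\tag{2.1}$$
Since $R_{jt}=0$ unless $Y_j\succ Y_t$, the relevant indices at time $t$ are the *live* ones,
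$$D_t=\{0\le j\le t:\ Y_j\succ Y_l\ \text{ for all } j<l\le t\}.$$
We always have $J_t\in D_t$, and $D_t=\{j\in D_{t-1}:Y_j\succ Y_t\}\cup\{t\}$.

More generally, let $S_0=\{0\}$, and let $S_t$ be a set determined by $Y_0,\dots,Y_t$ with $t\in S_t\subset S_{t-1}\cup\{t\}$. Put
$$G=\{J_t\in S_t\text{ for all }t\le n\}.$$
Starting from $\alpha_0(0)=1$ and $\beta_n(j)=1$ for $j\in S_n$, define
$$\alpha_t(t)=\sum_{j\in S_{t-1}}\alpha_{t-1}(j)A_{jt},\qquad \alpha_t(j)=\alpha_{t-1}(j)R_{jt}\quad(j\in S_t,\ j<t),$$
$$\beta_{t-1}(j)=A_{jt}\beta_t(t)+R_{jt}\beta_t(j)\quad(j\in S_{t-1}),$$
where $\beta_t(j)=0$ for $j\notin S_t$.

**Lemma 2.1** *Almost surely on $G$,*
$$\mathbb E[N_i|Y,G]=\frac1{\beta_0(0)}\sum_{t:\ i\in S_t}\alpha_t(i)\beta_t(i).$$
*Given the sets $S_t$, all these quantities take $O(\sum_{t\le n}|S_t|)$ operations. For a given $h$, the value $\mathbb E[\hat\tau_1|Y,G]$ can be computed at the same cost in one forward pass that stores $O(\max_t|S_t|)$ points and numbers.*

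**Proof.** Consider only the paths that stay in the sets $S_t$. By induction, $\alpha_t(j)$ sums the product of the first $t$ factors of (2.1) over the initial segments ending at $j$. Likewise $\beta_t(j)$ sums the product of the remaining factors over the continuations from $j$. Hence $\beta_0(0)$ is the total weight, which is almost surely positive on $G$, and
$$P(J_t=j|Y,G)=\alpha_t(j)\beta_t(j)/\beta_0(0).$$
Summing over $t$ gives the formula, and the operation count follows from the recursions.

For the last claim, let $\gamma_0(0)=h(Y_0)$, and let $\gamma_t(j)$ follow the recursion for $\alpha_t(j)$ with the extra term $\alpha_t(j)h(Y_j)$ added, for every $j\in S_t$. Then $\gamma_t(j)$ is the sum defining $\alpha_t(j)$ with each term multiplied by $\sum_{s\le t}h(Y_{J_s})$. The required value is $\sum_j\gamma_n(j)\big/\{(n+1)\sum_j\alpha_n(j)\}$. ∎

To count live indices we adapt the classical calculation for records (Rényi, 1962) to a relation that is not an order.

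**Lemma 2.2** *Let $X_1,\dots,X_k$ be exchangeable, and let $K$ be the number of $i$ such that $X_i\succ X_l$ for all $i<l\le k$. Then*
$$\mathbb E[K]\le\sum_{r=1}^k\frac1r,\qquad \mathbb E[2^K]\le k+1.$$

**Proof.** Apply an independent uniform permutation and condition on the original values. We may then suppose that $k$ fixed items are drawn without replacement. When $r$ items remain, at most one of them beats the other $r-1$. The next draw therefore contributes to $K$ with conditional probability at most $1/r$. This gives the first bound, and also $\mathbb E[2^K]\le\prod_{r=1}^k(1+1/r)=k+1$. ∎

## 3. The Exact Weights in the Independent and General Cases.

With $S_t=D_t$ the event $G$ is certain, so Lemma 2.1 returns the weights $p_i$ exactly. In the independent case, $g(y|z)=g(y)$, Lemma 2.2 applies to $Y_1,\dots,Y_t$. Allowing for the index $0$, we obtain the following result.

**Proposition 3.1** *For independent proposals and any starting distribution, $\mathbb E|D_t|\le2+\log t$ for $t\ge1$. The exact weights take $O(n\log n)$ operations on average.*

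In the general case the proposals are not exchangeable, and we use time reversal instead. Each step discards one value, namely
$$L_t=Y_t\quad\text{if }I_t=0,\qquad L_t=Z_{t-1}\quad\text{if }I_t=1.$$
The next lemma is detailed balance with the discarded values kept in the record.

**Lemma 3.2** *For a stationary sampler, $(Z_n,L_n,\dots,L_1;I_n,\dots,I_1)$ has the same distribution as $(Y_0,Y_1,\dots,Y_n;I_1,\dots,I_n)$.*

**Proof.** Put $\psi(z,y,1)=g(y|z)\rho(z,y)$ and $\psi(z,y,0)=g(y|z)\{1-\rho(z,y)\}$. Then
$$f(Z_{t-1})\,\psi(Z_{t-1},Y_t,I_t)=f(Z_t)\,\psi(Z_t,L_t,I_t).$$
This is trivial when $I_t=0$ and is detailed balance when $I_t=1$. Using it for $t=1,\dots,n$ in turn gives
$$f(Z_0)\prod_{t=1}^n\psi(Z_{t-1},Y_t,I_t)=f(Z_n)\prod_{t=1}^n\psi(Z_t,L_t,I_t).$$
The right side is the density of a run from $Z_n$ with proposals $L_n,\dots,L_1$ and decisions $I_n,\dots,I_1$. For fixed decisions, $(Z_n,L_n,\dots,L_1)$ is a fixed permutation of the coordinates of $Y$, so the change of variables preserves the dominating measure. ∎

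**Proposition 3.3** *For every stationary sampler, $\mathbb E|D_t|\le1+4\sqrt t$. The exact weights, and hence $\hat\tau_2$, take $O(n^{3/2})$ operations on average.*

**Proof.** Continue the run indefinitely. For $k\ge0$, let
$$a_k=P(I_1=1,\ Z_0\succ Y_1,\dots,Y_{k+1}),\qquad b_k=P(I_1=0,\ Y_1\succ Y_2,\dots,Y_{k+1}),$$
where beating a list means beating each of its members. We claim that both are at most $(k+1)^{-1/2}$. The argument is a variant of splitting a random walk at its maximum, as used for persistence probabilities (see Dembo, Ding and Gao, 2013).

By Lemma 3.2 and the Markov property, the sequences $(L_s,I_s),\dots,(L_1,I_1)$ and $(Y_{s+1},I_{s+1}),(Y_{s+2},I_{s+2}),\dots$ are independent given $Z_s$. Each is distributed as the proposals and decisions of a run started at $Z_s$. We write $P_z$ for the law of a run started at $z$.

For $b_k$, put $u(z,y)=P_z(y\succ Y_1,\dots,Y_k)$ and, for $s>k$,
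$$E_s=\{I_s=0,\ Y_s\succ Y_{s+1},\dots,Y_{s+k},\ Y_s\succ L_{s-1},\dots,L_{s-k}\}.$$
Since $Z_s=Z_{s-1}$ when $I_s=0$,
$$P(E_s)=\mathbb E\big[\mathbb I_{I_s=0}\,u(Z_{s-1},Y_s)^2\big]\ge b_k^2.$$
If $E_s$ and $E_{s'}$ both held with $s<s'\le s+k$, we would have $Y_s\succ Y_{s'}$ and $Y_{s'}\succ L_s=Y_s$, which is impossible. Any $k+1$ consecutive events $E_s$ are therefore disjoint, and $(k+1)b_k^2\le1$.

For $a_k$, put $v(z)=P_z(I_1=1,\ z\succ Y_1,\dots,Y_{k+1})$ and, for $s>k$,
$$F_s=\{I_s=I_{s+1}=1,\ Z_s\succ Y_{s+1},\dots,Y_{s+k+1},\ Z_s\succ L_s,\dots,L_{s-k}\}.$$
Then $P(F_s)=\mathbb E[v(Z_s)^2]\ge a_k^2$. If $F_s$ and $F_{s'}$ both held with $s<s'\le s+k$, we would have $Z_s\succ Y_{s'}=Z_{s'}$ and $Z_{s'}\succ L_{s+1}=Z_s$. Hence $(k+1)a_k^2\le1$, and the claim is proved.

Every index of $D_t$ other than $J_t$ was discarded at one of the steps $s=1,\dots,t$. The index discarded at step $s$ is live at time $t$ with probability at most $a_{t-s}+b_{t-s}$. Therefore
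$$\mathbb E|D_t|\le1+2\sum_{k=1}^tk^{-1/2}\le1+4\sqrt t.$$
Lemma 2.1 now gives the cost. ∎

## 4. A Near-Linear Estimator in the General Case.

There may be many live indices, but few of them are more recent than the current one. Indeed, the values proposed since the last acceptance were all rejected from the same state, so they are exchangeable. This suggests keeping only the most recent live indices.

Fix $0<\varepsilon<1$ and let
$$m=\left\lceil\log_2\frac{(n+1)^2}{\varepsilon}\right\rceil.$$
Starting from $S_0=\{0\}$, form $S_t$ from $S_{t-1}$ as follows.

1. Delete every $j$ for which $Y_j$ does not beat $Y_t$, and insert $t$.
2. If the set now has $m+1$ elements, delete the smallest.

The event $G$ can be checked while the sampler runs. Define
$$q_i=\frac{\mathbb E[N_i|Y,G]}{n+1}\ \text{ on }G,\qquad q_i=\frac{N_i}{n+1}\ \text{ on }G^c,\qquad \hat\tau_3=\sum_{i=0}^nq_ih(Y_i).$$

**Proposition 4.1** *The following statements hold for every $f$, every $g$ and every starting distribution.*

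*(i) The weights $q_i$ take $O(nm)$ operations. For a given $h$, the estimator $\hat\tau_3$ can be computed in one pass that stores $O(m)$ points and numbers.*

*(ii) If each $h(Z_t)$ is integrable, then $\mathbb E[\hat\tau_3]=\mathbb E[\hat\tau_1]$ and $\mathbb E[\ell(\hat\tau_3)]\le\mathbb E[\ell(\hat\tau_1)]$ for every convex $\ell$. In particular, $\hat\tau_3$ is unbiased for a stationary sampler.*

*(iii) The weights satisfy $\mathbb E\sum_{i=0}^n|q_i-p_i|\le4\varepsilon$.*

*(iv) If $2<r\le\infty$ and $\kappa=\max_{t\le n}\|h(Z_t)\|_r$ is finite, then*
$$\mathrm{var}(\hat\tau_3)-\mathrm{var}(\hat\tau_2)=\mathbb E[(\hat\tau_3-\hat\tau_2)^2]\le4\kappa^2(2\varepsilon)^{1-2/r}.$$

**Proof.** Each update of $S_t$ takes $O(m)$ operations, so (i) follows from Lemma 2.1.

Let $\mathcal G$ be the $\sigma$-field generated by $Y$, $\mathbb I_G$ and $J\,\mathbb I_{G^c}$. By construction, $(n+1)q_i=\mathbb E[N_i|\mathcal G]$. Hence
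$$\hat\tau_3=\mathbb E[\hat\tau_1|\mathcal G],\qquad\hat\tau_2=\mathbb E[\hat\tau_3|Y].$$
This gives (ii), by Jensen's inequality, and the equality in (iv).

We next show that $P(G^c)\le\varepsilon$. Let $K_t$ be the number of elements of $D_t$ larger than $J_t$. On the event $J_t=j$, the density (2.1) of the first $t$ steps involves $Y_{j+1},\dots,Y_t$ only through the symmetric product $\prod_{l=j+1}^tR_{jl}$. These variables are therefore exchangeable given $J_t=j$, and Lemma 2.2 yields
$$\mathbb E[2^{K_t}]\le t+1.$$
Suppose that $t$ is the first time at which $J_t\notin S_t$. Since $t\in S_t$, the value $Y_t$ was rejected. Thus $J_t=J_{t-1}\in S_{t-1}$ and $Y_{J_t}\succ Y_t$, so $J_t$ survived the first deletion and was removed by the second. The set $S_t$ then consists of $m$ indices larger than $J_t$. By induction $S_t\subset D_t$, so $K_t\ge m$. Markov's inequality gives
$$P(G^c)\le\sum_{t=1}^n(t+1)2^{-m}\le\varepsilon.$$

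Now let $J'$ be a conditionally independent copy of $J$ given $Y$, and use primes for quantities computed from $J'$. Put $B=(G\cap G')^c$, so that $P(B)\le2\varepsilon$. We have $\mathbb E[N_i'|\mathcal G]=(n+1)p_i$. Moreover,
$$\mathbb E[(N_i-N_i')\mathbb I_{G\cap G'}|\mathcal G]=0.$$
This is clear on $G^c$. On $G$ the left side equals $\mathbb E[(N_i-N_i')\mathbb I_{G\cap G'}|Y]/P(G|Y)$, which vanishes by the symmetry between $J$ and $J'$. Therefore
$$(n+1)(q_i-p_i)=\mathbb E[(N_i-N_i')\mathbb I_B|\mathcal G].\tag{4.1}$$
Since $\sum_i|N_i-N_i'|\le2(n+1)$, this proves (iii).

Finally, multiply (4.1) by $h(Y_i)$, sum over $i$ and apply Jensen's inequality to get
$$\mathbb E[(\hat\tau_3-\hat\tau_2)^2]\le\mathbb E[(\hat\tau_1-\hat\tau_1')^2\,\mathbb I_B].\tag{4.2}$$
As $\|\hat\tau_1-\hat\tau_1'\|_r\le2\kappa$, Hölder's inequality completes the proof of (iv). ∎

For a stationary sampler and $h\in L^r(f)$ with $r>2$, the variance lost relative to $\hat\tau_2$ can thus be made of any prescribed order $n^{-c}$ in $O(n\log n)$ operations.

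A weaker conclusion holds for $h\in L^2(f)$. Suppose that the chain is stationary and ergodic and that $n\,\mathrm{var}(\hat\tau_1)$ has a finite limit $\sigma^2$. Since the chain is reversible, $\sqrt n(\hat\tau_1-\mathbb E^f[h])$ converges in law to $\mathcal N(0,\sigma^2)$ (Kipnis and Varadhan, 1986). The second moments also converge, so the squares are uniformly integrable. By (4.2), $\mathrm{var}(\hat\tau_3)-\mathrm{var}(\hat\tau_2)=o(1/n)$ whenever $\varepsilon\to0$.

**Example 4.1** Take $n=10^6$ and $\varepsilon=10^{-16}$, so that $m=94$. The recursion visits at most $9.4\times10^7$ pairs of proposals, against about $5\times10^{11}$ for the quadratic formula. When $|h|\le1$, the variance of $\hat\tau_3$ exceeds that of $\hat\tau_2$ by at most $8\times10^{-16}$. This holds even if the chain stays at one point for a large part of the run.

## 5. Lower Bounds on the Computing Time.

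We consider procedures that receive the whole run, including the $U_t$'s, and know $f$ completely. They may randomize and compute without limit, but they can access $g$ only by evaluating it at pairs of points of their choice. Let $Q$ be the number of evaluations. Let $\mathcal C$ be the class of stationary samplers on finite spaces with positive $f$ and positive symmetric $g$.

**Proposition 5.1** *There are absolute constants $c,C>0$ such that, for every $n\ge1$ and $0<\varepsilon<1$, the following statements hold.*

*(i) If a procedure returns $(p_0,\dots,p_n)$ with probability one for every sampler in $\mathcal C$, then for some sampler in $\mathcal C$,*
$$\mathbb E[Q]\ge cn^{3/2}-Cn.$$

*(ii) If a procedure returns weights $\hat p_i$ with $\mathbb E\sum_i|\hat p_i-p_i|\le\varepsilon$ for every sampler in $\mathcal C$, then for some sampler in $\mathcal C$,*
$$\mathbb E[Q]\ge cn\log\min(n,1/\varepsilon)-Cn.$$

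**Proof.** It is enough to prove each bound on average over a random sampler. We first describe a construction common to both parts.

Let $(f_0,g_0)$ be a sampler in $\mathcal C$, whose points we call *levels*. Let $0<\theta<1$ and $\Lambda=(n+1)^4$. A state is a triple $(v,\lambda,\eta)$ made of a level, a *label* $\lambda\in\{1,\dots,\Lambda\}$ and a value $\eta=\pm1$. Draw fair signs $\sigma_{\lambda\lambda'}=\sigma_{\lambda'\lambda}$, independently for $\lambda\le\lambda'$, and put
$$f(v,\lambda,\eta)=\frac{f_0(v)}{2\Lambda},\qquad g(v',\lambda',\eta'|v,\lambda,\eta)=\frac{g_0(v'|v)}{2\Lambda}\,(1+\theta\eta\eta'\sigma_{\lambda\lambda'}).$$
This sampler is in $\mathcal C$, and $\rho$ depends only on the levels. Write $Y_t=(v_t,\lambda_t,\eta_t)$. The levels follow the sampler $(f_0,g_0)$, and the labels are independent and uniform.

We shall count pairs $(j,t)$ with $0\le j<t<n$, and only on the event that all labels are distinct. This event fails with probability at most $(n+1)^{-2}$, so the restriction lowers any expected count by at most $1$.

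Attach to the pair $(j,t)$ the sign $\sigma_{\lambda_j\lambda_{t+1}}$. Distinct pairs have distinct signs, and an evaluation of $g$ involves just one sign. The sign of $(j,t)$ enters (2.1) through a single factor $1\pm\theta$, present exactly for the paths with $J_t=j$. Call the pair *hidden* if $J_t\ne j$ in the actual run. All but at most $n$ pairs are hidden. The likelihood of the run does not involve the sign of a hidden pair. If the procedure never evaluates that sign, it therefore remains fair given the run, the randomization, the answers received and all the other signs, and the output does not depend on it.

Let $\pi$ and $\pi'$ be the values of $P(J_t=j|Y)$ when this factor is $1-\theta$ and $1+\theta$, the other signs being fixed. Then
$$\pi'-\pi=\frac{2\theta\pi(1-\pi)}{(1+\theta)\pi+(1-\theta)(1-\pi)}\ge\theta\pi(1-\pi).$$
The conditional laws of the path given $Y$ and $J_t=j$, and given $Y$ and $J_t\ne j$, do not depend on the sign. We have $N_j\ge t-j+1$ in the first case and $N_j\le t-j$ in the second. Changing the sign thus moves $p_j$ by at least
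$$\frac{\theta\pi(1-\pi)}{n+1}.\tag{5.1}$$

*Proof of (i).* Take $\theta=1/2$. If $j\in D_t$ and $j<t$, then $0<\pi<1$. Indeed, the path that rejects exactly $Y_{j+1},\dots,Y_t$ and the path that accepts everything both have positive weight. By (5.1), an exact procedure must almost surely evaluate the sign of every such pair that is hidden. Hence
$$\mathbb E[Q]\ge\sum_{t=1}^{n-1}(\mathbb E|D_t|-1)-n-1.\tag{5.2}$$

Arrange the levels $1,\dots,M$ on a cycle and take $f_0(v)\propto e^{-v/M}$. Let $g_0$ propose a uniform neighbour with probability $1-1/M$, and a uniform level otherwise. Let $M\to\infty$ with $n$ fixed. With probability tending to one, the run starts more than $n$ steps from the levels $1$ and $M$, proposes only neighbours, and accepts them all. Since $Y_j\succ Y_l$ means $v_j<v_l$, the probability $P(j\in D_{j+k})$ tends to the probability that a simple random walk is positive at times $1,\dots,k$. This is
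$$2^{-k}\binom{k-1}{\lfloor(k-1)/2\rfloor},$$
which is at least a constant times $k^{-1/2}$. Summing over $1\le k\le t<n$ in (5.2), with $M$ large, proves (i).

*Proof of (ii).* Let $T=\lfloor\min\{n/6,(640\varepsilon)^{-1/4}\}\rfloor$. If $T<4$, then $\min(n,1/\varepsilon)$ is bounded by an absolute constant, and the claim holds for large $C$. So assume $T\ge4$. Take the levels $1,\dots,T$, with
$$f_0(v)\propto v^{-2},\qquad g_0\equiv1/T,\qquad\theta=1/(10T).$$
The levels $v_1,\dots,v_n$ are independent and uniform. Every acceptance probability is at least $T^{-2}$, and a proposal of level $1$ is always accepted.

Consider the pairs with $T<j\le n-2T$ and $1\le k=t-j\le T/4$. Call such a pair *sensitive* if
$$\prod_{l=j+1}^t\{1-\rho(Y_j,Y_l)\}\ge\frac14\tag{5.3}$$
and each of the time intervals $[j-T,j-1]$ and $[t+1,t+T]$ contains a proposal of level $1$.

The mean acceptance probability from level $v$ is at most $T^{-1}(v+v^2\sum_{v'>v}v'^{-2})\le2v/T$. Given $v_j\le T/(4k)$, the product in (5.3) therefore has mean at least $1/2$. As it lies in $[0,1]$, (5.3) then has probability at least $1/3$. The event $v_j\le T/(4k)$ has probability at least $1/(8k)$. The condition on the two intervals is independent of these events and has probability at least $(1-e^{-1})^2>1/3$. So the pair is sensitive with probability at least $1/(72k)$. There are at least $n/2$ values of $j$, and the expected number of sensitive pairs is at least
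$$\frac n{144}\log\frac T4.$$

For a sensitive pair, choose times $t_0<j$ and $t_1>t$ of level $1$ with $t_1-t_0\le3T$. Every path of positive weight accepts at $t_0$ and at $t_1$. The conditional law of the path between these times is thus determined by the factors of (2.1) for the steps $t_0+1,\dots,t_1$. If $\theta$ were $0$, the factors $g$ would be constant, and we would have
$$P(J_t=j|Y)\ge T^{-2}/4,\qquad P(J_t=t|Y)\ge T^{-2}.$$
Whatever the signs, restoring $\theta$ changes these probabilities by a factor of at most $\{(1+\theta)/(1-\theta)\}^{3T}<2$. Hence $\pi$ and $1-\pi$ are both at least $1/(8T^2)$, and $\pi(1-\pi)\ge1/(16T^2)$. By (5.1), the sign of a sensitive pair moves $p_j$ by at least $1/\{160T^3(n+1)\}$.

Let $W$ be the number of $j$ for which some pair $(j,t)$ is sensitive and hidden and has a sign that is never evaluated. For each such $j$, select the first such pair. Its sign is conditionally fair, so the conditional mean of $|\hat p_j-p_j|$ is at least half of the last bound. Therefore
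$$\mathbb E\sum_j|\hat p_j-p_j|\ge\frac{\mathbb E[W]}{320T^3(n+1)}.$$
Each $j$ is the first index of at most $T$ sensitive pairs, so
$$T\,\mathbb E[W]\ge\frac n{144}\log\frac T4-n-1-\mathbb E[Q].$$
If $\mathbb E[Q]\le(n/144)\log(T/4)-4n$, then $\mathbb E[W]\ge(n+1)/T$. The mean error is then at least $1/(320T^4)\ge2\varepsilon$, a contradiction. Since $T\ge\min(n,1/\varepsilon)^{1/4}/12$, part (ii) follows. ∎

In this model, Propositions 3.3, 4.1 and 5.1 determine the worst-case expected cost of the weights of a stationary sampler. It is of order $n^{3/2}$ for exact computation, and of order $n\log n$ for mean $\ell^1$ error $n^{-a}$, for every fixed $a>0$.

## 6. Reversed Samples and Importance Sampling.

Lemma 3.2 also has a statistical use. A stationary run carries a second sequence, $Y^*=(Z_n,L_n,\dots,L_1)$, which consists of the same points as $Y$ and has the same law. Let $\hat\tau_2^*$ be the estimator $\hat\tau_2$ computed from $Y^*$, and put
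$$\hat\tau_4=\tfrac12(\hat\tau_2+\hat\tau_2^*).$$

**Proposition 6.1** *For a stationary sampler and $h\in L^1(f)$, the estimator $\hat\tau_4$ is unbiased and $\mathbb E[\ell(\hat\tau_4)]\le\mathbb E[\ell(\hat\tau_2)]$ for every convex $\ell$. It needs no new simulation and takes $O(n^{3/2})$ operations on average. If $h\in L^2(f)$, then*
$$\mathrm{var}(\hat\tau_4)=\mathrm{var}(\hat\tau_2)-\tfrac14\mathbb E[(\hat\tau_2-\hat\tau_2^*)^2].$$

**Proof.** By Lemma 3.2, $\hat\tau_2^*$ has the same law and the same expected cost as $\hat\tau_2$. The claims follow from convexity, Proposition 3.3 and the parallelogram identity. ∎

**Example 6.1** The improvement can be strict for every $n\ge1$. On $\{0,1\}$, let $f(1)/f(0)=\delta\in(0,1)$, let $g$ always propose the other point, and take $h(x)=x$. Then $Y$ determines $Z_0,\dots,Z_{n-1}$, and $\hat\tau_2$ replaces $Z_n$ by $\delta(1-Z_{n-1})$ in the average. Likewise $\hat\tau_2^*$ replaces $Z_0$ by $\delta(1-Z_1)$. On the trajectory $1,0,\dots,0$, which has positive probability, $(n+1)(\hat\tau_2-\hat\tau_2^*)\ge1-\delta$.

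Casella and Robert asked how their estimator compares with Importance Sampling. In the independent case, reversal gives an answer for the self-normalized estimator that includes the starting point. Suppose that $g>0$ wherever $f>0$, let $w=f/g$, and put
$$\hat\tau_5=\frac{\sum_{i=0}^nw(Y_i)h(Y_i)}{\sum_{i=0}^nw(Y_i)}.$$
Its unbiasedness when $Y_0\sim f$ is familiar from particle methods (Andrieu, Doucet and Holenstein, 2010). Its asymptotic variance is known to be at most that of $\hat\tau_1$ (Tan, 2006; Deligiannidis and Lee, 2018). The comparison below is with $\hat\tau_2$ and holds for every $n$.

**Proposition 6.2** *For a stationary independent sampler as above and $h\in L^1(f)$, $\hat\tau_5$ is the conditional expectation of $\hat\tau_2$ given the unordered sample $Y_0,\dots,Y_n$. Hence $\mathbb E[\ell(\hat\tau_5)]\le\mathbb E[\ell(\hat\tau_2)]$ for every convex $\ell$.*

**Proof.** Let $\Phi$ be a bounded symmetric function of $Y$. The sequence $(Z_t,L_t,\dots,L_1,Y_{t+1},\dots,Y_n)$ is a rearrangement of $Y$. By Lemma 3.2 and the independence of the later proposals, it also has the law of $Y$. Thus $\mathbb E[h(Z_t)\Phi]=\mathbb E[h(Y_0)\Phi]$ for each $t$, and so $\mathbb E[\hat\tau_2\Phi]=\mathbb E[h(Y_0)\Phi]$. The density of $Y$ is $w(y_0)\prod_{i=0}^ng(y_i)$. Symmetrizing shows that $\mathbb E[h(Y_0)\Phi]$ and $\mathbb E[\hat\tau_5\Phi]$ both equal
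$$\frac1{n+1}\int\Phi(y)\sum_{i=0}^nw(y_i)h(y_i)\prod_{l=0}^ng(y_l)\,dy.$$
As $\hat\tau_5$ is symmetric, it is the stated conditional expectation, and Jensen's inequality gives the last claim. ∎

## 7. Conclusion.

The quadratic cost of Rao-Blackwellizing a Metropolis sample can be avoided. A list of logarithmic length, updated alongside the sampler, recovers the weights to any polynomial accuracy in mean. It preserves exactly both the expectation of the Metropolis average and the domination under convex losses, and its length depends only on $n$ and $\varepsilon$.

The lower bounds concern the computation of the weights, and the samplers that attain them depend on $n$. They do not exclude faster methods for a fixed sampler, or cheaper estimators of another form with similar risk. They also leave open whether a fixed accuracy $\varepsilon$ can be reached in $O(n)$ operations uniformly over samplers.

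Our upper bounds use the fact that the Metropolis rule accepts with probability one in at least one direction of each move. Rules without this property, such as Barker's, would need a further argument. Finally, we have not determined how large the gain of $\hat\tau_4$ over $\hat\tau_2$ can be in long runs, or whether conditioning on the unordered sample is tractable for dependent proposals.
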